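# Proportion-form Security Game with Power Efficiencies: How many equilibria arise when attacker and defender value the targets differently?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Lui proved that their multi-target security game with proportion-form breaching has a unique Nash equilibrium (NE) when both players give each target the same weight. We determine how far this conclusion extends to unequal weights, for the efficiencies $f(x)=x^a$ and $g(y)=y^a$ and for resource prices that are both positive or both zero. Suppose that the ratio of the two players' weights varies by a factor of at most $\Delta$ over $N$ targets. For $a=1$, we find the exact maximum number of pure NEs for every $N$, every $\Delta$ and every budget ratio. Equal budgets are the worst case. There, for $k\ge2$, a game with $2k-1$ NEs exists if and only if $N\ge k$ and $\Delta>\cot^4(\pi/4k)$. With enough targets the maximum is therefore $\frac{\pi}{2}\Delta^{1/4}+O(1)$. For fixed $1/2<a<1$, the maximum over all weights and budgets has order $\min\{N,\Delta^{a/4}\}$.

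## I. Introduction

An attacker who runs a phishing or malware campaign spreads limited resources over many targets, and so does the defender who opposes him. Xu and Lui [1] model this conflict as a game with budgets and resource prices. For their proportion-form breaching model they prove that the NE is unique, which lets them speak of *the* allocation and *the* loss of the victims.

Their proof uses the assumption that a breach brings the attacker exactly what it costs the defender. This makes the cross terms in Rosen's criterion [2] cancel. Examples from the literature on lottery Blotto games show that uniqueness can fail without the assumption [4], [5], and sufficient conditions for it are known [6]. We ask what can still be guaranteed once it fails: *1) How many NEs can a given amount of disagreement about the weights create? 2) Can a large number of targets make up for a small disagreement?*

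We measure disagreement by the factor $\Delta$ over which the ratio of the attacker's weight to the defender's weight varies. We use the efficiencies $x^a$ and $y^a$ of [1, Example 5], take the two prices to be both positive or both zero, and count pure NEs. Our contributions are as follows.

- For $a=1$, we determine the maximum number of NEs for all $N$, all $\Delta$ and all budgets. It jumps by two at thresholds given by the extreme zeros of Jacobi polynomials (Theorem 1).

- We prove that every threshold is smallest at equal budgets, where the threshold for $2k-1$ NEs is $\cot^4(\pi/4k)$ (Theorem 2).

- For $1/2<a<1$, we prove that there are at most $22\Delta^{a/4}$ NEs, whatever the number of targets. With equal budgets and enough targets, we construct games that match this bound up to a factor depending only on $a$ (Theorem 3).

Section II gives the model and reduces it to one equation. Section III treats $a=1$, and Section IV treats $a<1$. Section V discusses earlier work and Section VI concludes. The proofs are in the supplement.

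## II. Game Model and Basic Properties

### A. Motivation

The two sides of an attack seldom value a target equally. Payment credentials are easy to sell and cheap to reissue, whereas an outage may be very costly to its victim and earn the attacker little. If the two valuations differ by the same factor on every target, rescaling the attacker's utility gives back the game of [1]. What matters is how much this factor varies between targets.

### B. Models

An attacker $\mathcal A$ and a defender $\mathcal D$ compete on targets $B_1,\dots,B_N$. A breach of $B_i$ is worth $v_i>0$ to $\mathcal A$ and costs $\mathcal D$ the amount $w_i>0$. The players choose $x_i,y_i\ge0$ with $\sum_i x_i\le X$ and $\sum_i y_i\le Y$, where $0<X,Y<\infty$. For a fixed $0<a\le1$, the breaching probability is
$$p_i=\frac{x_i^a}{x_i^a+y_i^a},$$
with $p_i=1/2$ if $x_i=y_i=0$. The utilities are
$$U_{\mathcal A}=\sum_i v_ip_i-c\sum_i x_i,\qquad U_{\mathcal D}=-\sum_i w_ip_i-\hat c\sum_i y_i .$$
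As in [1], an NE is a pair of pure allocations that are best responses to each other.

*Assumption:* The prices $c$ and $\hat c$ are both positive or both zero.

This excludes a degenerate case. If $a=1$ and $\hat c=0<c$, then every feasible $y$ with all $y_i\ge v_i/c$ forms an NE with $x=0$.

**Definition 1.** Let $t_i=v_i/w_i$. The *disagreement* of the game is $t_{\max}/t_{\min}$. The defender's *budget share* is $\theta=Y/(X+Y)$. For fixed prices and budgets, $M_a(N,\Delta,\theta)$ is the largest number of NEs among games with $N$ targets and disagreement at most $\Delta$.

Lemma 2 will show that the prices and budgets affect this number only through $\theta$. Put $h(u)=u/(1+u)^2$, and for $r>0$ define
$$V(r)=a\sum_i v_i\,h\big((t_ir)^a\big),\qquad W(r)=a\sum_i w_i\,h\big((t_ir)^a\big).$$

**Lemma 1.** The NEs correspond bijectively to the positive roots of
$$E(r)=\max\{cr,\;rV(r)/X\}-\max\{\hat c,\;W(r)/Y\}.$$
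At the NE with root $r$, all allocations are positive and $x_i/y_i=t_ir$ for every $i$.

**Remark 1.** The number $r$ is the ratio of the defender's marginal cost to the attacker's, shadow prices included. Every $p_i$ increases strictly with $r$. Distinct NEs therefore give the victims distinct expected losses.

When both budgets bind, $E(r)$ is a positive multiple of
$$H(r)=\sum_i w_i\,h\big((t_ir)^a\big)\Big(t_ir-\frac XY\Big).\tag{1}$$
This function is analytic. It is negative for $t_{\max}r<X/Y$ and positive for $t_{\min}r>X/Y$, so it has at least one positive root and only finitely many. We count roots without multiplicity.

**Lemma 2.**

i) The number of NEs is at most the number of roots of $H$. Equality holds if the prices are zero, and also after all weights are multiplied by a sufficiently large common constant.

ii) If $H$ has an even number of roots, the weights can be changed, with every $t_i$ kept fixed, so that $H$ has more roots.

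Thus $M_a(N,\Delta,\theta)$ is the largest possible number of roots of (1).

## III. Number of Nash Equilibria for Linear Efficiencies

In this section $a=1$. We first find the least disagreement that produces a prescribed set of NEs, and then optimize over that set.

### A. Games with Prescribed NEs

The victims' expected loss at the ratio $r$ is
$$S(r)=\sum_i\frac{w_i\,r}{r+1/t_i}.$$
A *node sequence* is a sequence $s=(s_1<\dots<s_{2n-1})$ of positive numbers of odd length. It defines
$$S_s(r)=r\,\frac{\prod_{i=1}^{n-1}(r+s_{2i})}{\prod_{i=1}^{n}(r+s_{2i-1})},\qquad G_s(r)=\frac{rS_s'(r)}{S_s(r)}=\sum_{i=1}^{2n-1}(-1)^{i-1}\frac{s_i}{r+s_i}.$$

**Lemma 3.** If the $t_i$ take $n$ distinct values, then $S$ is a positive multiple of $S_s$ for a node sequence $s$ of length $2n-1$. Every such sequence arises from a game with $n$ targets. The disagreement is $s_{2n-1}/s_1$, and $H(r)=0$ if and only if $G_s(r)=\theta$.

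**Lemma 4.** Let $m=2k-1\ge3$ and $0<r_1<\dots<r_m$. There is a unique node sequence $\sigma$ of length $m$ with $G_\sigma(r_j)=\theta$ for all $j$. Any other node sequence $s=(s_1,\dots,s_{2n-1})$ that satisfies these $m$ equations has $s_1<\sigma_1$ and $s_{2n-1}>\sigma_m$.

So any $2k-1$ positive numbers are the equilibrium ratios of a game with $k$ targets. Adding targets cannot give $H$ these roots with less disagreement.

### B. The Exact Count

Let $P_k$ be the monic polynomial of degree $k$ that is orthogonal to all polynomials of lower degree for the weight $q^{-\theta}(1-q)^{\theta-1}$ on $(0,1)$. It is a shifted Jacobi polynomial, and its zeros lie in $(0,1)$. With $q_{\min}$ and $q_{\max}$ its extreme zeros, define
$$\Delta_k(\theta)=\frac{q_{\max}}{1-q_{\max}}\cdot\frac{1-q_{\min}}{q_{\min}}.$$

**Lemma 5.** Fix $r_1<\dots<r_m$ as in Lemma 4. For $\tau>0$, let $\Gamma(\tau)$ be the value of $\sigma_m/\sigma_1$ for the points $r_1^\tau,\dots,r_m^\tau$. Then $\Gamma$ is strictly increasing, and $\Gamma(\tau)\to\Delta_k(\theta)$ as $\tau\downarrow0$.

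Drawing the NEs together always lowers the disagreement needed, and the limit does not depend on where they started. This gives the main result.

**Theorem 1.** For all $N\ge1$, $\Delta\ge1$ and $0<\theta<1$,
$$M_1(N,\Delta,\theta)=2k-1,$$
where $k$ is the largest integer in $\{1,\dots,N\}$ such that $k=1$ or $\Delta_k(\theta)<\Delta$.

### C. Influence of the Resource Limits

**Theorem 2.** For all $k\ge2$ and $0<\theta<1$,
$$\Delta_k(\theta)\ \ge\ \Delta_k(1/2)=\cot^4\frac{\pi}{4k}.$$
Hence, for $\Delta>1$, the maximum number of NEs over all budgets is attained at $X=Y$ and equals
$$2\min\left\{N,\ \left\lceil\frac{\pi}{4\arctan(\Delta^{-1/4})}\right\rceil-1\right\}-1 .$$

The first thresholds at equal budgets are listed below.

| Number of NEs | Targets needed | Disagreement must exceed |
|---|---|---|
| 3 | 2 | $17+12\sqrt2\approx34.0$ |
| 5 | 3 | $97+56\sqrt3\approx194.0$ |
| 7 | 4 | $\approx638.8$ |
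| 9 | 5 | $\approx1589.1$ |

**Example 1.** This instance belongs to the opposite-weight family of [4]. Let $v=(6,1)$, $w=(1,6)$, $X=Y=1$ and $c=\hat c=0$, so the disagreement is $36$. The equation $H(r)=0$ reduces to $(3r-2)(r-1)(2r-3)=0$, and the NEs are as follows.

| $r$ | $x$ | $y$ | Victims' loss |
|---|---|---|---|
| $2/3$ | $(32,3)/35$ | $(8,27)/35$ | $7/5$ |
| $1$ | $(6,1)/7$ | $(1,6)/7$ | $12/7$ |
| $3/2$ | $(27,8)/35$ | $(3,32)/35$ | $21/10$ |

By Theorem 2, no game with $a=1$ and disagreement $36$ has a fourth NE, whatever its budgets and number of targets.

## IV. Number of Nash Equilibria for Strictly Concave Efficiencies

For $a<1$, the description in Lemma 3 is no longer available. We determine the order of growth by other means.

**Theorem 3.**

i) If $a\le1/2$, the NE is unique for all weights.

ii) If $1/2<a<1$, then for all $N$, $\Delta$ and $\theta$,
$$M_a(N,\Delta,\theta)\le\min\{4N-3,\ 22\,\Delta^{a/4}\}.$$

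iii) For each $1/2<a<1$ there is $\varepsilon_a>0$ such that, for all $N$ and $\Delta$,
$$M_a(N,\Delta,1/2)\ge\varepsilon_a\min\{N,\ \Delta^{a/4}\}.$$

Part i) is elementary and is included for comparison. The construction in part iii) uses the function
$$\kappa_\gamma(s)=2h(e^s)\sinh(\gamma s),\qquad \gamma=\frac1{2a}.$$
At equal budgets, each target contributes one translate of $\kappa_\gamma$ to $H$, up to a positive factor. The next lemma limits how far apart the translates need to be.

**Lemma 6.** For each $1/2<\gamma<1$ there is $C_\gamma>0$ with the following property. For every $m\ge1$ and every nonzero real polynomial $P$ of degree less than $m$, the function $P(d/ds)\kappa_\gamma$ takes both signs on the interval $|s|\le2\log m+C_\gamma$.

**Remark 2.** With the number of targets and the budgets unrestricted, the growth exponent in $\Delta$ is $0$ for $a\le1/2$ and $a/4$ for $1/2<a\le1$. It therefore jumps by $1/8$ at $a=1/2$.

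## V. Related Work

The model and the uniqueness theorem for common weights are due to Xu and Lui [1, Theorem 2]. With $a=1$ and zero prices, the game is the lottery Blotto game, which Friedman solved for common weights [3]. Xu, Zenou and Zhou study uniqueness in conflict networks through variational inequalities [7].

The closest works are [4], [5] and [6]. Feldman, Lai and Zhang [4] found multiple NEs in the two-item game with opposite weights, the family in which our first threshold appears. Kim, Kim and Kim [5] characterize all NEs of the two-player lottery game with unequal weights and give an example of non-uniqueness. Li and Zheng [6] allow Tullock exponents and give sufficient conditions for uniqueness. For zero prices, the reduction to one variable belongs to this literature, and for $a=1$ the bound $2N-1$ follows from the degree of the resulting equation. We claim neither these facts nor Theorem 3 i) as new. To our knowledge, no earlier work determines the maximum number of NEs at a given disagreement, or its order of growth.

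Ghosh [8] studies best-response dynamics in lottery Blotto games and proves convergence in cases that include two players with similar values. Liu et al. [9] compare NEs with optimal commitment. For winner-take-all targets, Kovenock and Roberson [10] show that unequal weights can give several NEs with different payoffs.

Our tools are classical. We use total positivity [11], and Lemma 4 is an instance of the principal representations in Markov's moment problem [12]. The limit in Lemma 5 is Gauss–Jacobi quadrature [13]. The factorization in the proof of Theorem 2 comes from the theory of canonical moments [14], and the comparison of norms follows Kingman's convexity argument [15]. Counting zeros by Jensen's formula on a tangent disc goes back to Shapiro and Shields [16].

## VI. Conclusion

We have measured how the uniqueness theorem of [1] degrades when the players weight the targets differently. For power efficiencies and prices that are both positive or both zero: i) bounded disagreement bounds the number of pure NEs, however many targets there are; ii) for $a=1$ the best bound is known exactly and is largest at equal budgets; iii) for $1/2<a\le1$ the best bound that holds for all $N$ and all budgets has order $\Delta^{a/4}$. We have not found the exact thresholds for $1/2<a<1$, and we have not treated other efficiency functions.

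---

# Supplement: Proofs of Lemmas and Theorems

### Proof of Lemma 1

We first show that all allocations at an NE are positive.

Suppose $x_i=y_i=0$. Then $\mathcal A$ can scale his allocation by $1-\epsilon$ and put $\epsilon X$ on $B_i$, which gains $v_i/2-o(1)$.

Suppose $x_i=0<y_i$. If $\hat c>0$, then $\mathcal D$ gains by halving $y_i$. If $c=\hat c=0$, then some $x_j$ is positive, since otherwise $\mathcal A$ gains by spending on $B_i$. In that case $\mathcal D$ gains by moving $y_i/2$ to $B_j$. The case $y_i=0<x_i$ is symmetric, because $U_{\mathcal D}$ equals $\sum_iw_i(1-p_i)-\hat c\sum_iy_i$ up to a constant.

Against a positive allocation, each utility is concave in the player's own allocation. A positive feasible pair is therefore an NE if and only if the KKT conditions
$$a v_ip_i(1-p_i)=(c+\lambda)x_i,\qquad a w_ip_i(1-p_i)=(\hat c+\rho)y_i\tag{2}$$
hold with multipliers $\lambda,\rho\ge0$, each of which vanishes if the corresponding budget is slack.

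Put $r=(\hat c+\rho)/(c+\lambda)>0$. Then (2) gives $x_i/y_i=t_ir$, so $p_i(1-p_i)=h((t_ir)^a)$. Summing (2) over $i$ shows that feasibility and slackness are equivalent to
$$c+\lambda=\max\{c,\,V(r)/X\},\qquad \hat c+\rho=\max\{\hat c,\,W(r)/Y\}.\tag{3}$$
Hence $E(r)=0$, and $r$ determines the allocations through (2) and (3).

Conversely, let $E(r)=0$. Define $\lambda$ and $\rho$ by (3), and define the allocations by (2) with $h((t_ir)^a)$ in place of $p_i(1-p_i)$. Then $x_i/y_i=t_ir$, so all the KKT conditions hold. ∎

### Proof of Lemma 2

i) For zero prices, $E=(a/X)H$. Assume now that the prices are positive. The logarithmic derivative $uh'(u)/h(u)=(1-u)/(1+u)$ lies in $(-1,1)$, so
$$\left|\frac{rV'(r)}{V(r)}\right|<a,\qquad\left|\frac{rW'(r)}{W(r)}\right|<a.\tag{4}$$
Write $E=\max(A_1,A_2)-\max(D_1,D_2)$, where
$$A_1=cr,\qquad A_2=rV/X,\qquad D_1=\hat c,\qquad D_2=W/Y.$$
By (4), $A_i/D_j$ is strictly increasing whenever $(i,j)\ne(2,2)$. Also $A_2-D_2=(a/X)H$. Thus $E$ has finitely many roots. It has at least one, because $V$ and $W$ are bounded, so that $E$ is negative near $0$ and positive near $\infty$.

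Call an interval between consecutive roots a *gap*. Let $r_0$ be the left end of a gap on which $E<0$. Some pair $(i,j)$ attains the two maxima along a sequence decreasing to $r_0$. Then $A_i/D_j$ equals $1$ at $r_0$ and is less than $1$ along the sequence, which forces $(i,j)=(2,2)$. Since $H$ is eventually positive, $r_0$ is the left end of a gap of $H$ on which $H<0$.

In the same way, the right end of a positive gap of $E$ is the right end of a positive gap of $H$. So $E$ has no more gaps than $H$, and hence no more roots.

Multiplying all weights by a large constant leaves the roots of $H$ unchanged, and it makes $A_2>A_1$ and $D_2>D_1$ at each of them. They are then roots of $E$.

ii) The number of roots at which $H$ changes sign is odd. So the number $l$ of the other roots is odd too, and each of these is a strict local maximum or minimum. The $t_i$ are not all equal, as otherwise $H$ has one root. Hence every root satisfies $t_{\min}r<X/Y<t_{\max}r$.

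Suppose that at least $(l+1)/2$ of these $l$ roots are maxima. Multiply both weights of a target with $t_i=t_{\max}$ by $1+\epsilon$. This makes $H$ positive at all its old roots. For small $\epsilon$, each of these maxima yields at least two nearby roots, and every sign change persists. The number of roots therefore increases. If the minima are in the majority, use a target with $t_i=t_{\min}$ instead. ∎

### Proof of Lemma 3

The function $S(r)/r=\sum_iw_i/(r+1/t_i)$ has $n$ simple poles with positive residues, so it has a zero between any two consecutive poles. Its numerator has degree $n-1$ and a positive leading coefficient. This gives the stated form, with $s_1,s_3,\dots,s_{2n-1}$ the distinct values of $1/t_i$. In particular, the disagreement is $s_{2n-1}/s_1$.

Conversely, the zeros and poles of $S_s(r)/r$ interlace, so its residues are positive. Take these residues as the $w_i$, and put $v_i=w_i/s_{2i-1}$.

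With $p_i=t_ir/(1+t_ir)$ we have $S=\sum_iw_ip_i$ and $rS'=\sum_iw_ip_i(1-p_i)$. Since $1+X/Y=1/\theta$,
$$H=\sum_iw_ip_i^2-\frac XY\sum_iw_ip_i(1-p_i)=S-\frac{rS'}{\theta}.$$
So $H(r)=0$ if and only if $G_s(r)=\theta$. ∎

### Proof of Lemma 4

Let $K(r,u)=r/(r+u)^2$. For a node sequence $s$, let $\xi_s$ be the $\{0,1\}$-valued function on $(0,\infty)$ that starts at $1$ and jumps at each node. Since $\int_0^bK(r,u)\,du=b/(r+b)$,
$$G_s(r)=\int_0^\infty\xi_s(u)K(r,u)\,du,\qquad\int_0^\infty K(r,u)\,du=1.$$

The kernel $(r+u)^{-2}=\int_0^\infty e^{-rz}e^{-uz}z\,dz$ is strictly totally positive: all its minors at increasing arguments are positive. This follows from the composition formula for determinants [11]. The property passes to $K(r,u)$ and to $h(r/u)=ru/(r+u)^2$. We use two consequences.

**(T1)** A nontrivial combination of $m+1$ distinct functions $K(r_j,\cdot)$ has at most $m$ positive zeros.

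**(T2)** If a step function $\psi$ has fewer than $m$ sign changes and $\int\psi K(r_j,\cdot)=0$ for $j=1,\dots,m$, then $\psi=0$ almost everywhere.

Statement (T1) is immediate. If (T2) failed, we could cut $(0,\infty)$ into $l\le m$ consecutive intervals $I_i$, on each of which $\psi$ has one weak sign and is not almost everywhere zero. The $l\times l$ matrix with entries $\int_{I_i}|\psi|K(r_j,\cdot)$ has positive determinant by multilinearity. This contradicts the first $l$ equations.

*Step 1: Existence.* Fix $r_0\in(0,r_1)$ and consider
$$\mathcal C=\Big\{\Big(\int\xi K(r_j,\cdot)\Big)_{j=0}^m:\ \xi\text{ measurable},\ 0\le\xi\le1\Big\}\subset\mathbb R^{m+1}.$$
This set is convex, and it is compact by weak-* compactness. The functions $K(r_j,\cdot)$ are linearly independent, so the image $(\theta,\dots,\theta)$ of $\xi\equiv\theta$ is an interior point. The line through this point in the direction of coordinate $0$ meets the boundary of $\mathcal C$ in two distinct points.

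Let $\xi$ represent one of them. A supporting hyperplane shows that $\xi$ maximizes $\int\xi\phi$ for a nontrivial combination $\phi$ of the $K(r_j,\cdot)$. So $\xi$ is almost everywhere the indicator of $\{\phi>0\}$, which has at most $m$ jumps by (T1). Applying (T2) to $\xi-\theta$ shows that it has exactly $m$ jumps.

Suppose that the two functions so obtained both start at $0$. The one that jumps first cuts $(0,\infty)$ into $m+1$ intervals. The difference of the two functions vanishes on the first interval and has one weak sign on each of the others. By (T2) the functions coincide, which is impossible. So one of them starts at $1$, and it is the required $\xi_\sigma$.

*Step 2: Extremality.* Let $s$ satisfy the same $m$ equations. The function $\xi_\sigma-\xi_s$ has one weak sign on each of the $m+1$ intervals cut out by $\sigma$. It vanishes on the first if $s_1\ge\sigma_1$, and on the last if $s_{2n-1}\le\sigma_m$. In either case (T2) gives $s=\sigma$.

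This also proves uniqueness, since two distinct solutions of length $m$ would each have the smaller first node. ∎

### Proof of Lemma 5

*Step 1: Monotonicity.* Let $z_j=\log r_j$ and $\ell_i=\log\sigma_i$. Define the $m\times m$ matrices
$$\mathsf K=\big(h(r_j^\tau/\sigma_i)\big)_{j,i},\qquad\Sigma=\operatorname{diag}(1,-1,\dots,1).$$
The Jacobian of $(G_\sigma(r_j^\tau))_j$ with respect to $\ell$ is $\mathsf K\Sigma$, which is invertible. By the implicit function theorem and the uniqueness in Lemma 4, $\ell$ is a smooth function of $\tau$.

The numerator of $G_\sigma-\theta$ has degree $m$, so the $r_j^\tau$ are all its roots and they are simple. As $G_\sigma(0)=1>\theta$, the value of $rG_\sigma'(r)$ at $r_j^\tau$ is $(-1)^jd_j$ with $d_j>0$. Differentiating $G_\sigma(r_j^\tau)=\theta$ gives
$$\frac{d\ell}{d\tau}=\mathsf Jz,\qquad \mathsf J=\Sigma\mathsf K^{-1}\Sigma\,\operatorname{diag}(d).$$
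The value $G_\sigma(r)$ is unchanged when $r$ and $\sigma$ are scaled together. This gives $\mathsf K\Sigma\mathbf 1=\Sigma d$, that is, $\mathsf J\mathbf 1=\mathbf 1$.

By Jacobi's identity, each minor of $\Sigma\mathsf K^{-1}\Sigma$ is a complementary minor of $\mathsf K$ divided by $\det\mathsf K$. So the entries and the $2\times2$ minors of $\mathsf J$ are positive, and $\mathsf J_{mj}/\mathsf J_{1j}$ increases strictly with $j$. Hence there is an index $j_0$ such that $\delta_j=\mathsf J_{mj}-\mathsf J_{1j}$ is negative for $j<j_0$ and positive for $j>j_0$. Since $\sum_j\delta_j=0$,
$$\frac{d}{d\tau}\log\Gamma(\tau)=\sum_j\delta_jz_j=\sum_j\delta_j(z_j-z_{j_0})>0.$$

*Step 2: The limit.* The inequalities $\mathbf 1_{(0,\sigma_1)}\le\xi_\sigma\le\mathbf 1_{(0,\sigma_m)}$ and the equation $G_\sigma(r_1^\tau)=\theta$ give
$$\sigma_1\le r_1^\tau\,\frac{\theta}{1-\theta}\le\sigma_m.$$
Together with $\Gamma(\tau)\le\Gamma(1)$, this keeps all nodes in a compact subset of $(0,\infty)$ for $\tau\le1$. By Lemma 3,
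$$\frac{S_\sigma(r)}{S_\sigma(1)}=r\sum_{i=1}^k\frac{\mu_i}{1+q_i(r-1)},\qquad q_i=\frac1{1+\sigma_{2i-1}},$$
where $\mu_i>0$ and $\sum_i\mu_i=1$.

Take any sequence $\tau\downarrow0$ along which the $\mu_i$ and $q_i$ converge, and keep the same letters for their limits. The functions above converge near $r=1$, with all derivatives, to a function $S_0$ with $S_0(1)=1$. The derivative of $r^{-\theta}S_\sigma(r)$ has $m$ distinct zeros that tend to $1$. By Rolle's theorem, the derivative of $r^{-\theta}S_0(r)$ vanishes to order at least $m=2k-1$ at $1$. Therefore
$$\sum_{i=1}^k\frac{\mu_i}{1+q_i(r-1)}=r^{\theta-1}+O\big((r-1)^{2k}\big).$$
Let $\nu$ be the probability measure on $(0,1)$ with density proportional to $q^{-\theta}(1-q)^{\theta-1}$. Comparing Taylor coefficients gives
$$\sum_i\mu_iq_i^n=\frac{(1-\theta)(2-\theta)\cdots(n-\theta)}{n!}=\int q^n\,d\nu,\qquad0\le n\le2k-1.$$
It follows that $\prod_i(q-q_i)$ is $\nu$-orthogonal to every polynomial of degree less than $k$, so it equals $P_k$. Since $\sigma_{2i-1}=(1-q_i)/q_i$, the ratio $\sigma_m/\sigma_1$ tends to $\Delta_k(\theta)$. ∎

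### Proof of Theorem 1

We always have $M_1\ge1$. It suffices to prove the following two claims for each $k\ge2$.

*Claim 1: If $M_1(N,\Delta,\theta)\ge2k-2$, then $k\le N$ and $\Delta>\Delta_k(\theta)$.*

By Lemma 2, there is a game with $N$ targets and disagreement at most $\Delta$ for which $H$ has at least $m=2k-1$ roots. Choose $m$ of them, $r_1<\dots<r_m$. Let $s$ be the node sequence of this game, of length $2n-1$ with $n\le N$. The numerator of $G_s-\theta$ has degree $2n-1$, so $k\le n\le N$. By Lemmas 3, 4 and 5,
$$\Delta\ \ge\ \frac{s_{2n-1}}{s_1}\ \ge\ \Gamma(1)\ >\ \Delta_k(\theta).$$

*Claim 2: If $k\le N$ and $\Delta>\Delta_k(\theta)$, then $M_1(N,\Delta,\theta)\ge2k-1$.*

Choose any $0<r_1<\dots<r_m$, and take $\tau$ so small that $\Gamma(\tau)<\Delta$. Lemmas 3 and 4 give a game with $k$ targets and disagreement $\Gamma(\tau)$ for which $H$ vanishes at every $r_j^\tau$. Splitting a target into equal parts leaves $H$ unchanged, so we can raise the number of targets to $N$. Lemma 2 i) completes the proof. ∎

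### Proof of Theorem 2

For $\theta=1/2$, $P_k$ is a shifted Chebyshev polynomial with zeros $\sin^2\frac{(2i-1)\pi}{4k}$, $i=1,\dots,k$. This gives $\Delta_k(1/2)=\cot^4(\pi/4k)$.

For general $\theta$, put
$$b_j=\sqrt{\frac{j-\theta}{2j-1}},\qquad\bar b_j=\sqrt{1-b_j^2},\qquad \mathsf D=\operatorname{diag}(1,2^{-1/2},\dots,2^{-1/2}).$$
By the three-term recurrence for Jacobi polynomials [13, Section 4.5], the zeros of $P_k$ are the eigenvalues of the symmetric tridiagonal $k\times k$ matrix $\mathsf T$ with
$$\mathsf T_{11}=b_1^2,\qquad \mathsf T_{jj}=\tfrac12\big(b_j^2+\bar b_{j-1}^2\big)\ \ (j\ge2),\qquad \mathsf T_{j+1,j}=-\mathsf D_{jj}\mathsf D_{j+1,j+1}\,b_j\bar b_j .$$
Define lower bidiagonal matrices $\mathsf B$ and $\mathsf C$ by
$$\mathsf B_{jj}=b_j,\qquad\mathsf B_{j+1,j}=-\bar b_j,\qquad\mathsf C_{jj}=\bar b_j,\qquad\mathsf C_{j+1,j}=b_j.$$
Direct multiplication gives $\mathsf T=(\mathsf{DB})(\mathsf{DB})^\top$ and $\mathsf I-\mathsf T=(\mathsf{DC})(\mathsf{DC})^\top$.

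Let $\mathsf L_\theta=\mathsf B^{-1}\mathsf C$. Then $\mathsf L_\theta\mathsf L_\theta^\top$ is similar to $\mathsf T^{-1}(\mathsf I-\mathsf T)$, so the spectral norm satisfies $\|\mathsf L_\theta\|^2=(1-q_{\min})/q_{\min}$. Replacing $\theta$ by $1-\theta$ reflects the zeros about $1/2$. Hence
$$\Delta_k(\theta)=\|\mathsf L_\theta\|^2\,\|\mathsf L_{1-\theta}\|^2 .$$
Forward substitution shows that $\mathsf L_\theta$ is lower triangular, with
$$(\mathsf L_\theta)_{jj}=\frac{\bar b_j}{b_j},\qquad(\mathsf L_\theta)_{ij}=\frac1{b_ib_j}\prod_{j<l<i}\frac{\bar b_l}{b_l}\quad(i>j).$$
In particular, $\mathsf L_{1/2}$ has entries $1$ on the diagonal and $2$ below it. Replacing $\theta$ by $1-\theta$ exchanges $b_j$ and $\bar b_j$, and $b_j\bar b_j\le1/2$. So for all $i$ and $j$,
$$(\mathsf L_{1/2})_{ij}\le\sqrt{(\mathsf L_\theta)_{ij}(\mathsf L_{1-\theta})_{ij}} .$$
Take nonnegative unit vectors $e,e'$ with $e^\top\mathsf L_{1/2}e'=\|\mathsf L_{1/2}\|$. By the Cauchy–Schwarz inequality,
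$$\|\mathsf L_{1/2}\|^2\le(e^\top\mathsf L_\theta e')(e^\top\mathsf L_{1-\theta}e')\le\|\mathsf L_\theta\|\,\|\mathsf L_{1-\theta}\|.$$
Squaring gives $\Delta_k(1/2)\le\Delta_k(\theta)$.

Finally, $\cot^4(\pi/4k)<\Delta$ is equivalent to $k<\pi/(4\arctan\Delta^{-1/4})$. The formula now follows from Theorem 1. ∎

### Proof of Lemma 6

Let $\Psi=P(d/ds)\kappa_\gamma$ and $\Phi=P(d/ds)\kappa_{1/2}$. Both decay exponentially. We bound the tails of $\Phi$ and then transfer the bound to $\Psi$.

*Step 1: The tails of $\Phi$.* We have $\kappa_{1/2}(s)=\frac12\operatorname{sech}(s/2)\tanh(s/2)$. By induction on the order of the derivative,
$$\Phi(s)=\operatorname{sech}(s/2)\,Q(\tanh(s/2))$$
for a polynomial $Q$ of degree at most $m$. Substitute $\tanh(s/2)=\cos\varphi$ with $0<\varphi<\pi$. Then $\operatorname{sech}(s/2)\,ds=-2\,d\varphi$ and $\tan(\varphi/2)=e^{-s/2}$.

The function $Q(\cos\varphi)$ has at most $2m+1\le\pi m$ nonzero complex Fourier coefficients, each of modulus at most $\pi^{-1}\int_0^\pi|Q(\cos\varphi)|\,d\varphi$. Its maximum modulus is therefore at most $m\int_0^\pi|Q(\cos\varphi)|\,d\varphi$. The set $|s|>L_1$ corresponds to a set of angles of length at most $4e^{-L_1/2}$. Hence
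$$\int_{|s|>L_1}|\Phi|\le4m\,e^{-L_1/2}\,\|\Phi\|_1.\tag{5}$$

*Step 2: The Fourier multiplier.* For $|\operatorname{Re}\zeta|<1$, the beta integral gives $\int h(e^s)e^{\zeta s}\,ds=\pi\zeta/\sin\pi\zeta$. Consequently
$$\hat\kappa_\gamma(\omega):=\int\kappa_\gamma(s)e^{-i\omega s}\,ds=-2\pi i\,\frac{\omega\sin\pi\gamma\,\cosh\pi\omega-\gamma\cos\pi\gamma\,\sinh\pi\omega}{\cosh^2\pi\omega-\cos^2\pi\gamma}.$$
This shows that $\Psi\ne0$ and $\int\Psi=0$. Since $\cos\pi\gamma<0$,
$$\chi(\omega):=\frac{\hat\kappa_\gamma(\omega)}{\hat\kappa_{1/2}(\omega)}=\frac{\sin\pi\gamma+\gamma|\cos\pi\gamma|\,\tanh(\pi\omega)/\omega}{1-\cos^2\pi\gamma\,\operatorname{sech}^2\pi\omega}.$$
The function $\chi$ is smooth and is at least $\sin\pi\gamma>0$. Both $\chi-\sin\pi\gamma$ and $1/\chi-1/\sin\pi\gamma$ are $O(1/|\omega|)$ at infinity, as are their derivatives.

A function that lies in $L^2$ together with its derivative is the Fourier transform of an $L^1$ function, by Plancherel's theorem and the Cauchy–Schwarz inequality. So $\chi$ and $1/\chi$ are the Fourier transforms of finite signed measures $\eta_1$ and $\eta_2$, which depend only on $\gamma$. They satisfy
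$$\Psi=\eta_1*\Phi,\qquad\Phi=\eta_2*\Psi.$$

*Step 3: The tails of $\Psi$.* Write $\|\eta_i\|$ for the total variation norm. By (5) and the bound $\|\Phi\|_1\le\|\eta_2\|\,\|\Psi\|_1$,
$$\int_{|s|>L_1+L_2}|\Psi|\le\Big(4m\,e^{-L_1/2}\|\eta_1\|+|\eta_1|\big(\{|s|>L_2\}\big)\Big)\,\|\eta_2\|\,\|\Psi\|_1 .$$
Take $L_1=2\log m+C_\gamma/2$ and $L_2=C_\gamma/2$. If $C_\gamma$ is large enough, depending only on $\gamma$, the right side is less than $\frac12\|\Psi\|_1$. Then more than half of the mass of $|\Psi|$ lies in $|s|\le2\log m+C_\gamma$. Since $\int\Psi=0$, the function $\Psi$ takes both signs there. ∎

### Proof of Theorem 3

i) By (4), the derivative of $\log(rV/W)$ with respect to $\log r$ exceeds $1-2a\ge0$. So $H$ has exactly one root. By Lemma 2 and its proof, $E$ has exactly one root too.

ii) Substitute $r=\dfrac{2X}{Yt_{\min}}z^{2/a}$. Then $H$ is a positive multiple of
$$F(z)=\sum_iw_i\,h(T_iz^2)\big(u_iz^{2/a}-1\big),\qquad u_i=\frac{2t_i}{t_{\min}}\ge2,\quad T_i=\Big(\frac{u_iX}{Y}\Big)^a.$$
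After multiplication by $z^{-2}\prod_i(1+T_iz^2)^2$, this becomes $z^{2/a}Q_1(z^2)-Q_2(z^2)$, where $Q_1$ and $Q_2$ are polynomials of degree at most $2N-2$. A nonzero sum of at most $4N-2$ real powers has at most $4N-3$ positive zeros. This is the first bound.

For the second bound, note that $F$ is holomorphic in the disc $|z-1|<1$, and that
$$F(1)\ge\tfrac12\sum_iw_ih(T_i)u_i>0.$$
In this disc $\operatorname{Re}(1/z)>1/2>\frac14\operatorname{Re}z$. For every $T>0$ we therefore have
$$|h(Tz^2)|=\frac{T}{|z^{-1}+Tz|^2}\le\frac{16\,h(T)}{(\operatorname{Re}z)^2}.$$
Also $|u_iz^{2/a}-1|\le16u_i+1\le\frac{33}2u_i$, because $|z|<2$ and $2/a<4$. Together these give
$$|F(z)|\le\frac{528\,F(1)}{(\operatorname{Re}z)^2}.$$
On the circle $z=1+Re^{i\varphi}$ with $R<1$, we have $\operatorname{Re}z\ge R(1+\cos\varphi)$. The mean of $\log(1+\cos\varphi)$ is $-\log2$. Applying Jensen's formula and letting $R\uparrow1$, we find that the zeros $z_j$ of $F$ in the disc satisfy
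$$\sum_j\log\frac1{|z_j-1|}\le\log2112<7.7 .$$

Consider a root of $H$ with $r\sqrt{t_{\min}t_{\max}}\ge X/Y$. Like every root, it also satisfies $rt_{\min}\le X/Y$. Hence $\frac12\Delta^{-1/2}\le z^{2/a}\le\frac12$, and so $\Delta^{-a/4}/\sqrt2\le z<1$. Its term in the sum is $-\log(1-z)\ge z$. The number of such roots is therefore at most $7.7\sqrt2\,\Delta^{a/4}<11\Delta^{a/4}$.

Exchanging the players replaces the $t_i$, the ratio $X/Y$ and the roots of $H$ by their reciprocals. The same bound thus holds for the remaining roots, which gives $22\Delta^{a/4}$ in total.

iii) Let $X=Y$ and $\gamma=1/(2a)$. Given real numbers $s_i$ and positive numbers $\mu_i$, take $v_i=\mu_ie^{\gamma s_i}$ and $w_i=\mu_ie^{-\gamma s_i}$. Then $t_i=e^{s_i/a}$, and (1) becomes
$$H(e^{z/a})=e^{\gamma z}\sum_i\mu_i\,\kappa_\gamma(s_i+z).\tag{6}$$

Fix $m\ge1$ and put $L=2\log m+C_\gamma$. By Lemma 6 and compactness,
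$$\min_{\|\beta\|=1}\ \max_{|s|\le L}\ \sum_{j=0}^{m-1}\beta_j\,\kappa_\gamma^{(j)}(s)>0 .$$
Let $\partial_\delta$ be the forward difference quotient with step $\delta>0$. As $\delta\downarrow0$, $\partial_\delta^j\kappa_\gamma$ tends to $\kappa_\gamma^{(j)}$ uniformly on $[-L,L]$. For small $\delta$, the inequality therefore holds with differences in place of derivatives. So no hyperplane strictly separates the origin from the compact set
$$\big\{(\partial_\delta^j\kappa_\gamma(s))_{j=0}^{m-1}:\ |s|\le L\big\}\subset\mathbb R^m,$$
and the origin lies in its convex hull.

By Carathéodory's theorem, there are at most $m+1$ points $s_i\in[-L,L]$ and numbers $\mu_i>0$ such that
$$\sum_i\mu_i\,\partial_\delta^j\kappa_\gamma(s_i)=0,\qquad0\le j<m.$$
Equivalently, (6) vanishes at $z=0,\delta,\dots,(m-1)\delta$. The resulting game has at most $m+1$ targets, its function $H$ has at least $m$ roots, and its disagreement is at most
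$$e^{2L/a}=\big(m\,e^{C_\gamma/2}\big)^{4/a}.$$

Now take $m=\min\{N-1,\lfloor e^{-C_\gamma/2}\Delta^{a/4}\rfloor\}$. If $m\ge1$, use this game and split targets until there are $N$. If $m=0$, use the fact that every game has an NE. By Lemma 2 i),
$$M_a(N,\Delta,1/2)\ \ge\ \max\{1,m\}\ \ge\ \frac{m+1}2\ \ge\ \tfrac12\,e^{-C_\gamma/2}\min\{N,\Delta^{a/4}\}.$$
This proves the claim with $\varepsilon_a=\frac12e^{-C_\gamma/2}$. ∎
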